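# Failure of strong convergence of the alternating split Bregman algorithm for weighted least gradient problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating split Bregman algorithm for the weighted least gradient problem is known to converge weakly in $H^1$. We show that this cannot be improved in any bounded Lipschitz domain of dimension $n\ge2$. We construct problems with smooth boundary data and a unique minimizer for which strong convergence fails for every penalty parameter and an open dense set of initial data. For $n\ge3$ the weight is Hölder continuous and arbitrarily close to $1$. For $n=2$ the weight is smooth and positive almost everywhere, and the minimizer is smooth.

## 1. Introduction

The alternating split Bregman algorithm of Goldstein and Osher [GO] is a standard method for total variation problems. Its convergence in finite dimensions was established in [COS] and [Se]. Moradifam and Nachman [MN] used a theorem of Svaiter [Sv] to obtain weak convergence in Hilbert spaces. The application they had in view was

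$$
(P)\qquad \min\Big\{E(u):=\int_\Omega a|\nabla u|\ :\ u\in H^1(\Omega),\ u|_{\partial\Omega}=f\Big\},
$$

where $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain and $0\le a\in L^2(\Omega)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$. For (P) the method reads as follows.

**Alternating split Bregman algorithm.** Choose $\lambda>0$ and $b^0,d^0\in L^2(\Omega;\mathbb R^n)$. For $k\ge1$:

1. Let $u^k$ minimize $\|b^{k-1}+\nabla u-d^{k-1}\|$ among functions with trace $f$.
2. Let $d^k$ minimize $\int_\Omega a|d|+\frac\lambda2\|b^{k-1}+\nabla u^k-d\|^2$.
3. Put $b^k=b^{k-1}+\nabla u^k-d^k$.

If (P) has a solution, then $u^k$ converges weakly in $H^1(\Omega)$ to a solution ([MN]; [MNT, Theorem 1.1]). We ask whether the weak topology is really needed for this particular problem.

For general convex problems it is. Baillon [Ba], Güler [G] and Hundal [H] showed this for gradient flows, proximal points and alternating projections. Bùi and Combettes [BC] showed it for Douglas–Rachford splitting, and Bùi, Luo and Wang [BLW] have recently done so with two normal cones. Bauschke and Tung [BT] gave examples in which the Cesàro means fail as well. These examples use sets or functions designed for the purpose in an abstract Hilbert space. In (P) the linear operator is the gradient, the nonlinearity is a pointwise shrinkage, and only the scalar functions $a$ and $f$ can be chosen. We know of no earlier counterexample of this kind.

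For a bounded sequence $(v^k)$ in $H^1(\Omega)$ put

$$
\mathcal C(v^k)=\lim_{L\to\infty}\liminf_{k\to\infty}\big\|(|\nabla v^k|-L)_+\big\|.
$$

If $\mathcal C(v^k)>0$, then no subsequence converges strongly in $H^1$, and $\|\nabla v^k\|_{L^p}\to\infty$ for every $p>2$. Adding a strongly convergent sequence does not change $\mathcal C$.

**Definition 1.** The pair $(a,f)$ is *concentrating* if (P) has exactly one solution and, for every $\lambda>0$, there is an open dense set of initial data $(b^0,d^0)$ for which $\mathcal C$ is positive both for $(u^k)$ and for its Cesàro means.

Our main results are the following. When $1\le\alpha<2$, $C^\alpha$ means $C^{1,\alpha-1}$.

**Theorem 1.1.** *Let $n\ge3$, $x_0\in\Omega$, $\varepsilon>0$ and $0<\alpha<2(n-2)/(n-1)$. There is a concentrating pair $(a,f)$ with $\|a-1\|_{C^\alpha(\overline\Omega)}<\varepsilon$. The weight and the solution of (P) are smooth on $\overline\Omega\setminus\{x_0\}$.*

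**Theorem 1.2.** *Let $n=2$. There is a concentrating pair $(a,f)$ such that $a$ and the solution of (P) belong to $C^\infty(\overline\Omega)$, and $a>0$ outside two straight lines.*

Theorem 1.1 allows every $\alpha<1$ in three dimensions, and shows that a positive lower bound on the weight does not give strong convergence. Theorem 1.2 shows that smoothness of the data and of the solution does not give it either.

The proofs follow an electrical picture. The iteration moves the charge $-\Delta u^k$. A region of excess weight acts as a conductor, and a thin gap between conductors acts as a capacitor. The cost of decreasing along the dual vector field acts as a diode. Weaker diodes take effect later, and we arrange them so that energy passes through infinitely many banks of capacitors with summable losses.

Travelling along an orthogonal sequence with summable losses is the principle of the examples cited above. Each of our transfers is a counter-current heat exchange, a device used by Komisarski [K] for products of conditional expectations. The use of thin connections to produce nonlocal couplings is familiar from homogenization [CS].

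In conductivity imaging, $a$ is the magnitude of a current. Our minimizers are constant on open sets where $a>0$, which correspond to perfect conductors. We make no claim about weights generated by bounded conductivities, or about planar weights bounded away from zero.

## 2. A criterion for failure of strong convergence

In both constructions we will have a function $\hat u\in H^1(\Omega)$ with trace $f$ and a field $J\in L^2$ such that

$$
\nabla\cdot J=0,\qquad |J|\le a,\qquad J\cdot\nabla\hat u=a|\nabla\hat u|. \tag{2.1}
$$

The integrand $e(q)=a|q|-J\cdot q$ is sublinear, and $0\le e(q)\le2a|q|$. For $w\in H^1_0(\Omega)$ define the *excess*

$$
\mathcal E(w):=E(\hat u+w)-E(\hat u)=\int_\Omega e(\nabla\hat u+\nabla w)\ge0 .
$$

In particular $\hat u$ solves (P). Let $P$ be the orthogonal projection onto $\nabla H_0^1(\Omega)$, and $P^\perp=I-P$. For a run of the algorithm put

$$
B^k=b^k-J/\lambda,\qquad D^k=d^k-\nabla\hat u,\qquad Z^k=B^k+D^k .
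$$

Define $w^k\in H_0^1$ by $\nabla w^k=PZ^k$, and let $\bar w^K=K^{-1}\sum_{k=1}^Kw^k$. The next lemma collects versions of standard estimates; compare [MN] and [HY].

**Lemma 2.1.** *Let $M\ge\|Z^1\|$ and $C_1=\lambda M^2/2+4\|a\|M$.*

1. *$\|\nabla w^k\|\le M$ for $k\ge1$, and $u^k-\hat u-w^k\to0$ in $H^1$.*
2. *There are $\pi_k\ge0$ with $\sum_{k\ge1}\pi_k\le\lambda M^2/2$ such that $\lambda\langle\nabla(w^k-w^{k+1}),\nabla y\rangle\le\mathcal E(y)+\pi_k$ for all $y\in H_0^1$.*
3. *$\mathcal E(\bar w^K)\le C_1/K$.*
4. *For two runs, $\|Z^k-\tilde Z^k\|$ is nonincreasing for $k\ge1$.*

**Proof.** Steps 1 and 3 give, for $k\ge0$,

$$
\nabla(u^{k+1}-\hat u)=P(D^k-B^k),\qquad Z^{k+1}=P^\perp B^k+PD^k .
$$

Hence

$$
\|Z^k\|^2-\|Z^{k+1}\|^2=\|PB^k\|^2+\|P^\perp D^k\|^2+2\langle B^k,D^k\rangle. \tag{2.2}
$$

For $k\ge1$, step 2 gives $\lambda|b^k|\le a$ and $\lambda b^k\cdot d^k=a|d^k|$. Therefore

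$$
\lambda\langle B^k,D^k\rangle=\int e(d^k)+\pi_k,\qquad \pi_k:=E(\hat u)-\lambda\langle b^k,\nabla\hat u\rangle\ge0 .
$$

Summing (2.2) shows that $\|Z^k\|\le M$, that $PB^k\to0$, and that $\sum_k(\int e(d^k)+\pi_k)\le\lambda M^2/2$. Part 1 follows.

For part 2, note that $\nabla(w^k-w^{k+1})=Pb^k$ and $\lambda\langle b^k,\nabla(\hat u+y)\rangle\le E(\hat u+y)$.

For part 3, average the identity

$$
\nabla\hat u+\nabla w^k=d^k+(P-P^\perp)(Z^k-Z^{k+1})
$$

over $1\le k\le K$. The last term telescopes, and the sublinearity of $e$ gives the bound.

Finally, (2.2) also holds for the difference of two runs, and its last term is then nonnegative by monotonicity of the subdifferential. $\square$

**Definition 2.** Let $\Lambda\ge1$. A sequence $(Y_t)_{t\ge1}$ in $H_0^1(\Omega)$ is a *$\Lambda$-chain* if there are positive integers $K_1\le K_2\le\cdots\to\infty$ and numbers $\epsilon_t>0$, with $\sum\epsilon_t\le1$, such that:

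- **(C1)** $\|\nabla Y_1\|\ge\Lambda/2$, $\ \|\nabla Y_t\|\le3\Lambda$, and $\|\nabla Y_t\|_{L^1}\le\epsilon_t$;
- **(C2)** $K_t\,\mathcal E(Y_t)\le\epsilon_t$;
- **(C3)** $\langle\nabla(Y_t-Y_{t+1}),\nabla w\rangle\le\epsilon_t\big(K_t\mathcal E(w)+\|\nabla w\|\big)$ for all $w\in H_0^1$.

Condition (C2) will keep the charge measured by $Y_t$ from decreasing much before iteration $K_t$. At that point (C3) allows us to replace $Y_t$ by $Y_{t+1}$.

**Theorem 2.2.** *Assume (2.1). If $\hat u$ is the only solution of (P) and there is a $\Lambda$-chain for every integer $\Lambda\ge1$, then $(a,f)$ is concentrating.*

**Proof.** Fix $\lambda$, a run and a chain. Put

$$
\Theta_k(y)=\langle\nabla w^k,\nabla y\rangle+\lambda^{-1}\sum_{1\le j<k}\pi_j,
$$

and let $\bar\Theta_k$ be the average of $\Theta_1,\dots,\Theta_k$. By Lemma 2.1(2),

$$
\Theta_k(y)\ge\Theta_j(y)-(k-j)\mathcal E(y)/\lambda\qquad(j\le k).
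$$

Set $K_0=1$ and $A_t=\bar\Theta_{K_{t-1}}(Y_t)$. For $K_{t-1}\le k\le K_t$, condition (C2) shows that both $\Theta_k(Y_t)$ and $\bar\Theta_k(Y_t)$ are at least $A_t-\epsilon_t/\lambda$. By (C3) and Lemma 2.1,

$$
A_{t+1}=\bar\Theta_{K_t}(Y_t)-\langle\nabla\bar w^{K_t},\nabla(Y_t-Y_{t+1})\rangle\ge A_t-\epsilon_t(\lambda^{-1}+C_1+M).
$$

Since $A_1=\langle Z^1,\nabla Y_1\rangle$, we obtain, for $K_{t-1}\le k\le K_t$ and $v\in\{w^k,\bar w^k\}$,

$$
\langle Z^1,\nabla Y_1\rangle-C_0\le\langle\nabla v,\nabla Y_t\rangle\le L\epsilon_t+3\Lambda\|(|\nabla v|-L)_+\| .
$$

Here $L>0$ is arbitrary, and $C_0=\lambda^{-1}+C_1+M+M^2/2$ does not depend on $\Lambda$. Thus both concentrations in Definition 1 are at least

$$
\big(\langle Z^1,\nabla Y_1\rangle-C_0\big)/(3\Lambda). \tag{2.3}
$$

Now take any initial data and any $\tau>0$. Add $\tau\nabla Y_1/\Lambda$ to $d^0$. This adds the same vector, of norm at most $3\tau$, to $Z^1$. As $\Lambda\to\infty$, the vectors $\nabla Y_1/\Lambda$ tend weakly to zero in $L^2$, by (C1). So for the perturbed data (2.3) is at least $\tau/12-o(1)$. This proves density.

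By parts 1 and 4 of Lemma 2.1, both concentrations are Lipschitz functions of $(b^0,d^0)$. This proves openness. $\square$

Our chains are made of repeated transfers between two banks of capacitors. Given $N,N'$, a *state* is a pair of integers $(\mu,\nu)\in[0,N]\times[0,N']$. Its *level* is $N-\mu+\nu$.

**Lemma 2.3.** *Let $1/3\le N/N'\le3$ and $S=N+N'$. Let $F_1,\dots,F_N,F'_1,\dots,F'_{N'}$ be orthogonal vectors with $\|F_i\|^2\le2c/N$ and $\|F_j'\|^2\le2c/N'$. Put*

$$
G(\mu,\nu)=\sum_{i\le\mu}F_i+\sum_{j\le\nu}F_j' .
$$

*There are random states $X_0,\dots,X_S$, with $X_S=(0,N')$ and $X_s$ of level at least $s$, whose means $G_s=\mathbb E\,G(X_s)$ satisfy:*

1. *$G_s-G_{s+1}$ is a nonnegative combination, of total weight at most $1/S$, of the vectors $NF_i-N'F'_j$ with $N-i+j=s$;*
2. *$\|G_0-G(N,0)\|\le C\sqrt c\,N^{-1/4}$, with $C$ absolute.*

**Proof.** Define the states backwards. Suppose $X_{s+1}=(\mu,\nu)$. If $\mu=N$ or $\nu=0$, put $X_s=X_{s+1}$. Otherwise move to $(\mu+1,\nu)$ with probability $N/S$, and to $(\mu,\nu-1)$ with probability $N'/S$.

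A state that moves has level $s+1$, and the expected change of $G$ is $(NF_{\mu+1}-N'F'_\nu)/S$. This proves part 1.

Along the walk, $T=\mu/N+\nu/N'-1$ is a martingale starting at zero, with increments at most $3/N$. Hence $\mathbb E\,T(X_0)^2\le36/N$. At $X_0$ we have $\mu=N$ or $\nu=0$, and in either case $\|G(X_0)-G(N,0)\|^2\le2c|T(X_0)|$. Part 2 follows. $\square$

## 3. Hölder weights in dimensions $n\ge3$

Write $x=(x',z)$ and $r=|x'|$, and let $e_r,e_n$ be the radial and vertical unit vectors. Fix exponents with

$$
(n-1)\alpha<\beta<2\theta<2(n-2),\qquad \theta+\beta/2<\gamma<2\theta ,
$$

and put $p=1+\theta<n-1$.

A dilation only rescales $\lambda$ and the iterates, and enlarging the domain in this way does not increase Hölder norms. We may therefore assume that $x_0=0$ and $\Omega\subset B(0,r_0)$, with $r_0$ small.

Let $U$ be smooth and nondecreasing, with $U'$ supported in $[\frac12,3]$ and $U'\ge1$ on $[1,2]$. Let $0\le\chi\in C_c^\infty(\frac14,4)$ equal $1$ on $[\frac12,3]$. With $\xi=z/r^p$, define

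$$
\hat u=U(\xi),\qquad \Psi=\frac{(r^2+pz^2\chi(\xi))^{(n-1)/2}}{n-1},\qquad J=r^{2-n}(\Psi_r e_n-\Psi_z e_r).
$$

These functions are smooth away from the origin. On $\Omega_-=\{z<r^p/4\}$ we have $J=e_n$ and $\nabla\hat u=0$. Let $f=\hat u|_{\partial\Omega}$.

**Lemma 3.1.** *We have $\hat u\in H^1(\Omega)$, $\ J-e_n=O(r^\theta)$, and $\|\,|J|-1\|_{C^\alpha(\overline\Omega)}=O(r_0^{2\theta-p\alpha})$. If $a=|J|+\tilde a$, where $\tilde a\ge0$ is bounded and vanishes outside $\Omega_-$, then (2.1) holds and $\hat u$ is the only solution of (P).*

**Proof.** The function $\hat u$ is bounded and $\int|\nabla\hat u|^2\le C\int_{r<1}r^{-p}dx'<\infty$, so $\hat u\in H^1$. Differentiation gives

$$
J=\big(1+r^{2\theta}H_1(r^{2\theta},\xi)\big)e_n+r^\theta H_2(r^{2\theta},\xi)\,e_r,
$$

where $H_1,H_2$ are smooth and vanish for $\xi\notin(\frac14,4)$. So the derivatives of $|J|-1$ of order $j=0,1,2$ are $O(r^{2\theta-pj})$. Interpolation and a dyadic partition of unity in $r$ give the Hölder bound, since $2\theta>p\alpha$.

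The field $J$ is divergence free off the origin and bounded, hence divergence free. Where $\frac12\le\xi\le3$, both $J$ and $\nabla\xi$ are positive multiples of $re_n-pze_r$. This proves (2.1).

If $\mathcal E(w)=0$, then $\nabla w$ is parallel to $J$ almost everywhere. Extended by zero, $w$ is then constant along almost every trajectory of the bounded field $e_r-(J_r/J_n)e_n$. Along these trajectories $r$ increases at unit speed, so they leave $\Omega$. Thus $w=0$. $\square$

**Proposition 3.2.** *Let $\Lambda\ge1$, $\eta>0$, and let $\Gamma\subset\mathbb R^{n-1}$ be a nonempty open cone. There is $\tilde a\ge0$, smooth off the origin, such that:*

- *$\|\tilde a\|_{C^\alpha}<\eta$, and $\tilde a$ vanishes outside $\Omega_-\cap B(0,\eta)$;*
- *$\tilde a(x',z)=0$ when $z\ge0$ and $x'\notin\Gamma$;*
- *the weight $|J|+\tilde a$ has a $\Lambda$-chain supported in $\Gamma\times(0,\infty)$.*

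**Proof of Theorem 1.1.** Choose disjoint open cones $\Gamma_1,\Gamma_2,\dots$. Apply the proposition to each $\Gamma_\Lambda$ with $\eta=2^{-\Lambda-1}\varepsilon$, and let $a=|J|+\sum_\Lambda\tilde a_\Lambda$.

On the set where $\tilde a_{\Lambda'}>0$, with $\Lambda'\ne\Lambda$, both $\nabla\hat u$ and the members of the $\Lambda$-chain vanish. So (C2) is preserved. Increasing $a$ on $\Omega_-$ increases $\mathcal E$, so (C3) is preserved too. Lemma 3.1 and Theorem 2.2 finish the proof. $\square$

We now construct $\tilde a$. After a rotation, $\Gamma$ contains the positive $x_2$-axis. For $m\ge m_0$, with $m_0$ large, set

$$
N_m=m^8,\quad \ell_m=e^{-m^{10}},\quad \sigma_m=e^{-m}\ell_m,\quad h_m=\sigma_m^p,
$$

$$
\delta_m=\Lambda^{-2}N_m(\sigma_m/5)^{n-1},\qquad \rho_m=e^{-m}\delta_m .
$$

Write $\ell=\ell_m$, and write $A\preceq B$ if $A\le e^{Cm^9}B$, with $C$ independent of $m$. Up to such factors, the quantities with indices $m-1,m,m+1$ have the following sizes:

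- $\ell$ and $\sigma$ have size $\ell$;
- $h$ has size $\ell^p$;
- $\delta$ and $\rho$ have size $\ell^{n-1}$.

Any positive power of $\ell$ absorbs these factors. In particular $\delta_m\ll h_{m+1}$.

**The boxes.** For $1\le i\le N_m$ and $1\le j\le N_{m+1}$, consider the following segments of the $(x_1,x_2)$-plane in $\mathbb R^{n-1}$:

$$
T_{m,i}:\quad x_1=(-1)^mi\sigma_m,\qquad \ell_m\le x_2\le3\ell_{m-1};
$$

$$
T_{m,i,j}:\quad x_2=2\ell_m+(iN_{m+1}+j)\sigma_m,\qquad\text{running from }T_{m,i}\text{ to }T_{m+1,j}.
$$

The segment $T_{m,i,j}$ meets exactly those $T_{m,i'}$ with $i'\le i$ and those $T_{m+1,j'}$ with $j'\le j$. There are no other intersections.

Neighborhoods below are taken in the maximum norm of $\mathbb R^{n-1}$. Let $Q_{m,i}$ be the $\sigma_m/10$-neighborhood of the end $x_2=\ell_m$ of $T_{m,i}$. We use these open boxes:

| Box | Base | Range of $z$ |
|---|---|---|
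| bar $(m,i)$ | $\sigma_m/10$-neighborhood of $T_{m,i}$ | $(4h_m,5h_m)$ |
| foot $(m,i)$ | $Q_{m,i}$ | $(2\delta_m,5h_m)$ |
| post $(m,i)$ | $Q_{m,i}$ | $(-h_m,\delta_m)$ |
| floor $m$ | $(-2\ell_m,2\ell_m)^{n-1}$ | $(-h_m,0)$ |
| link $(m,i,j)$ | $\sigma_{m+1}/10$-neighborhood of $T_{m,i,j}$ | $(h_{m+1},2h_{m+1})$ |
| plug $(m,i,j)$ | $\sigma_{m+1}/10$-neighborhood of $T_{m,i,j}\cap T_{m,i}$ | $(h_{m+1},5h_m)$ |

All boxes lie in $\Omega_-$, and all except the floors lie over $\Gamma$. The boxes other than plugs are called *conductors*.

The gap between a post and its foot is a capacitor. The plug $(m,i,j)$ joins the bar $(m,i)$ to a link that ends underneath the bar $(m+1,j)$. Together they form a diode.

The *core* of a box with first index $m$ is the closed box obtained by moving every face inwards by $\rho_m$. Each box has a smooth cutoff with values in $[0,1]$, supported in the box and equal to $1$ on its core, whose $C^\alpha$ norm is $O(\rho_m^{-\alpha})$.

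Put $S_m=N_m+N_{m+1}$ and

$$
\kappa_{m,s}=\big(\ell_m^{1-s/S_m}\ell_{m+1}^{s/S_m}\big)^{n-1+\gamma},\qquad 0\le s\le S_m .
$$

Then $\kappa_{m,S_m}=\kappa_{m+1,0}$ and $\kappa_{m,s+1}\le e^{-6m}\kappa_{m,s}$.

Let $\tilde a$ be the sum of all the cutoffs, with the following coefficients. A conductor with first index $m$ has coefficient $\ell_m^\beta$. The plug $(m,i,j)$ has coefficient $\kappa_{m,N_m-i+j}$ divided by the measure of its base.

Since $\gamma>\beta$, the boxes with first index $m$ contribute $\preceq\ell^{\beta-(n-1)\alpha}$ to the $C^\alpha$ norm. This is summable, so the first two assertions of the proposition hold for large $m_0$.

Let $V_{m,i}(w)$ be the mean of $w$ over the bottom of the core of the foot $(m,i)$, minus its mean over the top of the core of the post $(m,i)$.

**Lemma 3.3.** *For every $w\in H_0^1(\Omega)$,*

$$
V_{m,i}(w)-V_{m+1,j}(w)\le3\,\mathcal E(w)/\kappa_{m,N_m-i+j}.
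$$

**Proof.** On $\Omega_-$ we have $e(q)\ge -q_n$. At points of $\Omega_-$ where $\tilde a\ge\epsilon$, the Cauchy–Schwarz inequality also gives

$$
e(q)\ge(1+\epsilon)|q|-q_n\ge\max\{\epsilon|q|,\sqrt\epsilon\,|q'|\}. \tag{3.1}
$$

A *slice* is a horizontal $(n-1)$-cube of side at least $\sigma_{m+1}/10$. Let $D\times I$ be the core of a conductor with first index $m$ or $m+1$, and let $\Sigma$ be a slice in it. Average in $z$ and apply the $L^1$ Poincaré inequality on $D$. This shows that the means of $w$ over $\Sigma$ and over the core differ by at most

$$
\frac C{|\Sigma|}\int_{D\times I}\Big(|\partial_zw|+\frac{\operatorname{diam}D}{|I|}|\nabla_{x'}w|\Big)\preceq\ell^{-(n-1+\theta+\beta/2)}\mathcal E(w).
$$

Here we used (3.1) and $\beta<2\theta$. Because $\gamma>\theta+\beta/2$, this error is negligible compared with $\mathcal E(w)/\kappa$, where $\kappa=\kappa_{m,N_m-i+j}$.

Two overlapping cores on the route

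$$
\text{post }(m,i)\ \to\ \text{floor }m\ \to\ \text{post }(m+1,j)
$$

share a slice. So the two post terms in $V_{m,i}-V_{m+1,j}$ differ negligibly.

For the foot terms, follow the route

$$
\text{foot }(m,i)\to\text{bar }(m,i)\to\text{link }(m,i,j)\to\text{bar }(m+1,j)\to\text{foot }(m+1,j).
$$

The first and last passages go through common slices. The second goes down the core of the plug, from $z=\frac92h_m$ to $z=\frac32h_{m+1}$. By (3.1), it changes the mean by at most $2\mathcal E(w)/\kappa$.

The third passage goes vertically upwards at the far end of the link. Since $e(q)\ge-q_n$, the mean decreases there by at most $\mathcal E(w)/|\Sigma|\preceq\ell^{1-n}\mathcal E(w)$, which is negligible. Adding the estimates proves the lemma. $\square$

**The test functions.** Fix $m$ and a state $(\mu,\nu)$, with $N=N_m$ and $N'=N_{m+1}$. Call the following conductors *raised*:

- the bars and feet $(m,i)$ with $i\le\mu$;
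- the bars and feet $(m+1,j)$ with $j\le\nu$;
- the links $(m,i,j)$ with $i\le\mu$ and $j\le\nu$.

Every bar that passes over a raised link is raised.

The *halo* of a bar, foot or link is the neighborhood defining its base, taken with twice the radius. Two halos meet only if the underlying segments or points meet. For a raised box $O$, let $\eta_O$ equal $1$ on its base and decrease linearly with the distance from the base, reaching $0$ at the edge of the halo. Let $z_O$ be the height of its bottom. Define

$$
\zeta=\min\Big\{r^p,\ \min_{O\text{ raised}}\big[(1-\eta_O)r^p+\eta_Oz_O/2\big]\Big\}.
$$

With $\varphi(t)=\min\{1,(t-1)_+\}$, put

$$
R=\varphi(z/\zeta),\qquad R_0=\varphi(z/r^p),\qquad y_{\mu,\nu}=R-R_0 .
$$

The function $y_{\mu,\nu}$ is Lipschitz and has compact support in $\Omega\cap(\Gamma\times(0,\infty))$. It vanishes unless $x'$ lies in the union $W$ of the raised halos. We have $|W|\preceq\ell^{n-1}$, and $|\nabla\zeta|\preceq\ell^\theta$ on $W$.

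Let $F_{m,i}$ be a constant multiple of $e_n$ on the prism between the two faces defining $V_{m,i}$, and zero elsewhere. Normalize it by

$$
\langle F_{m,i},\nabla w\rangle=\frac{\Lambda^2}{N_m}V_{m,i}(w). \tag{3.2}
$$

These fields have disjoint supports, and $\|F_{m,i}\|^2=(1+o(1))\Lambda^2/N_m$. Form $G(\mu,\nu)$ from $F_i=F_{m,i}$ and $F'_j=F_{m+1,j}$.

**Lemma 3.4.** *We have $\|\nabla y_{\mu,\nu}\|_{L^1}\preceq\ell^{n-1}$ and $\|\nabla y_{\mu,\nu}-G(\mu,\nu)\|\le e^{-m/3}$. If the state has level at least $s$, where $0\le s<S_m$, then $\mathcal E(y_{\mu,\nu})\le e^{-5m}\kappa_{m,s}$.*

**Proof.** Over $W$, the integrals of $|\nabla R|$ and $|\nabla R_0|$ along each vertical line are at most $2$. This gives the first bound.

Over the base of a raised foot $(k,i)$ we have $\zeta=\delta_k$, so $\nabla R=\delta_k^{-1}1_{\{\delta_k<z<2\delta_k\}}e_n$. The sum of these fields differs from $G(\mu,\nu)$ by $O(\Lambda e^{-m/2})$ in $L^2$, because $\rho_k=e^{-k}\delta_k$.

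The remaining part of $\nabla y_{\mu,\nu}$ has squared norm at most

$$
C\int_{W\setminus\{\text{bases of raised feet}\}}\frac{dx'}\zeta+C\int_W\frac{dx'}{r^p}\preceq\ell^{n-1-p}.
$$

Indeed, $1/\zeta\preceq\ell^{-p}$ outside the halos of the feet. In the halo of a foot $O$, the corresponding term in the definition of $\zeta$ is at least $\delta_k+(1-\eta_O)r^p/2$. Integration therefore costs only a further factor $\log(1/\delta_k)\preceq1$. The second bound follows.

For the third, write $\hat u+y_{\mu,\nu}=R+(\hat u-R_0)$. Since $U'\ge\varphi'$, we have $e(\nabla(\hat u-R_0))=0$. Also $e(\nabla R_0)=0$. Hence

$$
\mathcal E(y_{\mu,\nu})\le\int_{W\times\mathbb R}\big(|J||\nabla R|-J\cdot\nabla R\big)+\int_{W\times\mathbb R}\tilde a|\nabla R| .
$$

Both $J$ and $\nabla R$ make an angle $\preceq\ell^\theta$ with $e_n$. The first integral is therefore $\preceq\ell^{n-1+2\theta}$.

The layer $\{\zeta<z<2\zeta\}$, which carries $\nabla R$, misses every conductor:

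- It passes below each raised box.
- Over a bar or foot that is not raised, $\zeta=r^p$.
- Over a link $(k,i,j)$ that is not raised, the only raised halos are those of bars with first index $k$ or $k+1$. So $\zeta\ge2h_{k+1}$ there.
- Over a post $(k,i)$ we have $\zeta\ge\delta_k$. The floors lie in $z<0$.

The layer can meet a plug only if the bar of that plug is raised and its link is not. Such a plug either has first index $m+1$, or is a plug $(m,i,j)$ with $i\le\mu$ and $j>\nu$. In the latter case $N_m-i+j\ge s+1$.

Each of these $O(m^{16})$ plugs contributes at most $2\kappa_{m,s+1}\le2e^{-6m}\kappa_{m,s}$. Since $\gamma<2\theta$, the third bound follows. $\square$

**Proof of Proposition 3.2.** Apply Lemma 2.3 with $c=\Lambda^2$. Put

$$
Y_{m,s}=\mathbb E\,y_{X_s},\qquad K_{m,s}=\lceil e^{2m}/\kappa_{m,s}\rceil,\qquad0\le s<S_m,
$$

and order the pairs $(m,s)$ lexicographically. Take $\epsilon_{m,s}=e^{-m/4}$, except that $\epsilon_{m,S_m-1}=m^{-3/2}$. Their sum is at most $1$ for large $m_0$.

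Lemmas 2.3 and 3.4 and convexity give (C1) and (C2). By Lemma 2.3(1), (3.2) and Lemma 3.3,

$$
\langle G_s-G_{s+1},\nabla w\rangle\le\frac{3\Lambda^2}{S_m}\frac{\mathcal E(w)}{\kappa_{m,s}}\le\frac{\mathcal E(w)}{\kappa_{m,s}} .
$$

Since $\|\nabla Y_{m,s}-G_s\|\le e^{-m/3}$, this gives (C3) within each $m$.

The last vector $G_{S_m}=\sum_jF_{m+1,j}$ is the vector $G(N_{m+1},0)$ of the next transfer. By Lemma 2.3(2), it lies within $O(\Lambda m^{-2})$ of $\nabla Y_{m+1,0}$. This gives (C3) at the junctions. $\square$

## 4. Smooth weights in the plane

In the plane, shrinking a circuit does not reduce the energy of its stray fields. Instead we halve the voltage and quadruple the capacitance at every second stage.

Use coordinates $(x,z)$. After a translation and dilation, $\Omega\supset[-2,2]\times[-4,4]$. Let $\hat u=U(z)$, where $U$ is smooth, $U'>0$ on $(\frac52,\frac72)$, and $U'=0$ elsewhere. Let $f=\hat u|_{\partial\Omega}$.

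We will add up smooth pairs $(a_*,J_*)$, with $|J_*|\le a_*$ and $\nabla\cdot J_*=0$, of three kinds.

- A *conductor* has $J_*=0$, and $a_*>0$ exactly on a bounded connected open set.
- A *column* has $a_*=a_*(x)$ and $J_*=a_*e_2$.
- A *tube* follows a simple oriented curve made of horizontal and vertical segments with rounded corners. The curve begins and ends with upward rays. If $d$ is the signed distance to it, then $a_*=\chi(d)$ and $J_*=\chi(d)\nabla^\perp d$, directed along the curve. Here $\chi$ is a narrow nonnegative bump.

The excess of $v$ for such a pair is $\int_\Omega(a_*|\nabla v|-J_*\cdot\nabla v)$. We call $v$ *compatible* with the pair if this vanishes. The compatible functions form a convex cone.

We use two estimates. First, by the trace and Poincaré inequalities, the means of $v$ over two compact segments in one conductor differ by at most a constant times the excess.

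Second, suppose a tube passes through a conductor $O$ and later through a conductor $O'$, staying in $\Omega$ in between. Then the mean of $v$ over a segment in $O$, minus its mean over a segment in $O'$, is at most a constant times the sum of the three excesses. To see this, integrate along the curves $d=\text{const}$, using that the excess of the tube dominates $\int a_*(\partial_\tau v)_-$, where $\partial_\tau$ is the derivative along these curves.

**The transfers.** For $m\ge m_0$, with $m_0$ large, put

$$
I_m=(-1)^m\Big[1-\frac1m,\,1-\frac1{m+1}\Big],\qquad c_m=4^{\lfloor m/2\rfloor},\qquad\omega_m=2^{-m/4},
$$

$$
\delta_m=\frac{|I_m|}{2c_m},\qquad\rho_m=\omega_m\delta_m,\qquad h_m(k)=2-\frac1m-\frac{k}{m^{11}} .
$$

For odd $m$, divide $I_m$ into $m^8$ equal *cells*. For even $m$, remove a central *gap* of length $10\omega_m$, and divide each remaining half into $m^8$ equal cells. "Outer" means farther from $x=0$.

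A *transfer* has a source row of $N$ cells and a target row of $N'$ cells, each numbered from the outside inwards. Each row has a *window*, which is an interval of heights. Stage $m$ consists of the following transfers.

| Stage | Type | Source and window | Target, with window $(-\delta_{m+1},\delta_{m+1})$ |
|---|---|---|---|
| $m$ odd | upper | $I_m$, $\ (\rho_m,\delta_m)$ | inner half of $I_{m+1}$ |
| $m$ odd | lower | $I_m$, $\ (-\delta_m,-\rho_m)$ | outer half of $I_{m+1}$ |
| $m$ even | upper | $I_m$, $\ (-\delta_m,\delta_m)$ | $I_{m+1}$ |

Let $c=c_{m+1}/2$ for odd $m$, and $c=c_{m+1}$ for even $m$. For both rows of a transfer, the total length of the row divided by the height of its window is $c(1+O(m^2\omega_m))$.

In the state $(\mu,\nu)$, call the first $\mu$ source cells and the first $\nu$ target cells *active*. Assign a window to every $x\in\mathbb R$ as follows.

- Outside the convex hull of the two rows, use $(3,3+\omega_m)$.
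- On the convex hull of the active cells of either row, use that row's window.
- Elsewhere use $(h,h+\omega_m)$ for an upper transfer and $(-h-\omega_m,-h)$ for a lower one, where $h=h_m(\mu+\nu)$.

Take the function that, for each $x$, rises linearly from $0$ to $1$ across the assigned window. Average it horizontally over $(x-\omega_m,x+\omega_m)$, and call the result $R$. Let $R_0$ be the linear rise across $(3,3+\omega_m)$. Then $y_{\mu,\nu}=R-R_0\in H_0^1(\Omega)$.

For a source cell in $I_k$, form a rectangle by shortening the cell by $4\omega_k$ at each end and enlarging its window by $\rho_k/2$ at each end. Let $V_i(w)$ be the mean of $w$ on the top edge minus its mean on the bottom edge. Let $F_i$ be the constant vertical field on this rectangle with $\langle F_i,\nabla w\rangle=(c/N)V_i(w)$. Define $V_j'$ and $F_j'$ in the same way for target cells, with $N'$ in place of $N$.

Lemma 2.3 applies to these fields. Moreover,

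$$
\|\nabla y_{\mu,\nu}\|_{L^1}\le C,\qquad\|\nabla y_{\mu,\nu}-G(\mu,\nu)\|^2\le C\big(\omega_m^{-1}+m^{10}\omega_mc_m\big)\le2^{-m/5}c_m. \tag{4.1}
$$

The term $\omega_m^{-1}$ accounts for $\partial_xR$ and for the windows of height $\omega_m$. The other term accounts for the ends of the cells, the gap, and the enlargement of the windows.

**The weights of stage $m$.** All tube widths and rounding radii are much smaller than $\omega_m$. When a tube runs vertically over a cell, it stays over the middle third of that cell.

1. *Plates.* Shorten each cell of $I_k$, for $k=m,m+1$, by $3\omega_k$ at each end. Its products with $(\delta_k,1)$ and $(-1,-\delta_k)$ are conductors, called its upper and lower plates.

2. *Wall*, for odd $m$ only. Let $x_-$ be the outer end of $I_m$, and $x_+$ the inner end of the gap of $I_{m+1}$. The wall is the conductor

$$
(x_-+3\omega_m,0)\times(-\rho_m,\rho_m)\ \cup\ (-\tfrac12,\tfrac12)\times(-1,1)\ \cup\ (0,x_+)\times(-1,-\delta_{m+1}).
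$$

3. *Tubes $(i,j)$.* For an upper transfer, the tube rises through source cell $i$ to height $h_m(i+j-\frac12)$. It runs horizontally to target cell $j$, descends to height $\frac12$, moves slightly outwards, and rises to infinity. For a lower transfer, reflect the analogous curve in $z=0$ and reverse its orientation.

4. *Return tube.* For odd $m$, it rises along $x=0$ to $z=-\frac12$ and runs right to the middle of the gap of $I_{m+1}$. It then rises to $z=\frac12$, runs right to the outermost cell of $I_{m+1}$, and rises to infinity. For even $m$, it rises under the outermost cell of $I_{m+1}$ to $z=-\frac12$, runs right to the outermost cell of $I_m$, and rises to infinity.

5. *Column.* Its weight is positive exactly where $\big||x|-1\big|>2/m$.

**Lemma 4.1.** *Every weight of stage $m$ is compatible with the function $R$ of every state of every stage $m'\ge m$, with one exception. The exception is a tube $(i,j)$ together with a state $(\mu,\nu)$ of the same transfer such that $i\le\mu$ and $j>\nu$.*

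**Proof.** The function $R$ is nondecreasing in $z$. It is independent of $x$ except within $\omega_{m'}$ of the ends of the cells of stage $m'$. It is therefore compatible with the column, and it is constant on each plate.

The vertical parts of the tubes avoid these strips, and their horizontal parts avoid all windows. Compatibility with a tube thus reduces to checking that $R$ is nondecreasing along its curve.

If $m'\ge m+2$, then $R$ is constant on a rectangle containing the wall and every tube of stage $m$, apart from the upward rays. So we may assume $m'\in\{m,m+1\}$.

*The wall.* Here $R=0$ for the upper transfers of stages $m$ and $m+1$, and $R=1$ for the lower transfer.

*An upper tube $(i,j)$.* Consider first the states of its own transfer.

- If both cells are active, then $h_m(i+j-\frac12)>h_m(\mu+\nu)+\omega_m$. So $R=1$ from the upper plate of the source cell onwards.
- If neither cell is active, then $h_m(i+j-\frac12)<h_m(\mu+\nu)$. So $R=0$ until the final ray.
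- If only the target cell is active, then $R$ rises once, either on the first ray or on entering the region above the active target cells. It then stays equal to $1$.

For a lower transfer of stage $m$ or $m+1$, we have $R=1$ on the portion between the two rays. For the upper transfer of stage $m+1$, that portion lies below all the heights $h_{m+1}(\mu+\nu)$ and moves outwards into $I_{m+1}$. So $R=0$ until it reaches the active cells, and $R=1$ afterwards.

*A lower tube.* The states of its own transfer are handled by reflection. The other transfers in question are upper ones, for which $R=0$ on $z\le-\frac14$.

*The return tube for odd $m$.* Between its rays, $R=0$ for the upper transfer of stage $m$, and $R=1$ for the lower one. For stage $m+1$, we have $R=0$ at $z=-\frac12$. Moreover $R$ is nondecreasing outwards along $z=\frac12$ in $I_{m+1}$, away from its outer end.

*The return tube for even $m$.* For upper transfers, $R=0$ on its horizontal part. For the lower transfer of stage $m+1$, we have $R=0$ under the active source cells and $R=1$ on the rest of that part. $\square$

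**Proof of Theorem 1.2.** The transfers of a given stage have the same $N$ and $N'$. For $0\le s<N+N'$, put

$$
Y_{m,s}=c_{m+1}^{-1/2}\sum_{\text{transfers of stage }m}\mathbb E\,y_{X_s}.
$$

Enumerate the pairs $(m,s)$ lexicographically by $t=1,2,\dots$, and write $m(t)$ for the stage.

Assign each tube $(i,j)$ of stage $m$ to the time $(m,N-i+j)$, and the other weights of that stage to $(m,0)$. Let $(a_t,J_t)$ be the sum of the pairs assigned to time $t$. Let $\mathcal E_t(w)$ be the corresponding excess of $\hat u+w$.

Any nondecreasing function of $z$ that is constant for $z\le\frac52$ is compatible with all our weights. This applies to $\hat u$. It also applies to $\hat u-\kappa R_0$ for $0\le\kappa\le2mc_{m+1}^{-1/2}$, since $mc_{m+1}^{-1/2}/\omega_m\to0$. The exceptional states in Lemma 4.1 have level less than $N-i+j$. Consequently,

$$
\mathcal E_{t'}(\Lambda Y_t)=0\qquad\text{for }t'\le t,\quad0\le\Lambda\le m(t). \tag{4.2}
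$$

Next we show that, when $t=(m,N-i+j)$,

$$
V_i(w)-V_j'(w)\le C_t\sum_{t'\le t}\mathcal E_{t'}(w).
$$

We must bound the source top mean by the target top mean, and the target bottom mean by the source bottom mean, up to these excesses. The two estimates stated at the start of this section do so as follows.

| Transfer | Top edges are compared by | Bottom edges are compared by |
|---|---|---|
| upper, $m$ odd | tube $(i,j)$ | the wall, which contains both |
| lower | the return tube, from the wall to the upper plate | tube $(i,j)$ |
| upper, $m$ even | tube $(i,j)$ | the return tube |

It remains to compare consecutive stages. Consider the unit vector

$$
c_m^{-1/2}(2\delta_m)^{-1}1_{I_m\times(-\delta_m,\delta_m)}\,e_2 .
$$

The final vector $c_m^{-1/2}\sum G(0,N')$ of stage $m-1$ lies within $O(2^{-m/10})$ of it. So does the initial vector $c_{m+1}^{-1/2}\sum G(N,0)$ of stage $m$. For odd $m$, the latter statement uses $c_{m+1}=4c_m$ and the fact that the two source windows each have height nearly $\delta_m$.

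Lemma 2.3 and (4.1) now give constants $C_t$ and $\eta_t$, with $\sum\eta_t<\infty$, such that

$$
\langle\nabla(Y_t-Y_{t+1}),\nabla w\rangle\le C_t\sum_{t'\le t}\mathcal E_{t'}(w)+\eta_t\|\nabla w\|. \tag{4.3}
$$

Indeed, $\eta_t=O(2^{-m/10})$ within a stage and $\eta_t=O(m^{-2})$ at a junction. They also give

$$
\|\nabla Y_t\|\le3,\qquad\|\nabla Y_{m,0}\|\to1,\qquad\sum_t\|\nabla Y_t\|_{L^1}<\infty .
$$

Choose coefficients $\gamma_t>0$ and integers $K_t$ inductively. First take $\gamma_t$ so small that

$$
\gamma_t\|a_t\|_{C^t(\overline\Omega)}\le2^{-t},\qquad K_{t'}\gamma_t\,\mathcal E_t\big(m(t')Y_{t'}\big)\le2^{-t}\quad(t'<t).
$$

Then take $K_t$ larger than its predecessors and so large that

$$
m(t)C_t\le2^{-t}K_t\min_{t'\le t}\gamma_{t'} .
$$

Put $a=\sum\gamma_ta_t$ and $J=\sum\gamma_tJ_t$. Then $a\in C^\infty(\overline\Omega)$, condition (2.1) holds, and $\mathcal E=\sum\gamma_t\mathcal E_t$.

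The columns make $a$ positive off the lines $x=\pm1$. They also show that $\mathcal E(w)=0$ implies $\partial_xw=0$ almost everywhere, and hence $w=0$. So $\hat u$ is the only solution.

For $\Lambda\le m(t)$, (4.2) and convexity give $K_t\mathcal E(\Lambda Y_t)\le2^{-t}$. By (4.3),

$$
\Lambda\langle\nabla(Y_t-Y_{t+1}),\nabla w\rangle\le2^{-t}K_t\mathcal E(w)+\Lambda\eta_t\|\nabla w\| .
$$

Thus $(\Lambda Y_t)$, started at the beginning of a sufficiently late stage, is a $\Lambda$-chain. Theorem 2.2 applies. $\square$

## 5. Approximate alternating split Bregman algorithm

Weak convergence survives summable errors in the subproblems [MN, Section 3]. The theorems above do not decide whether a particular starting point, such as $b^0=d^0=0$, belongs to the open dense set. However, one arbitrarily small error destroys strong convergence from any starting point, including an exact solution.

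**Corollary 5.1.** *Let $(a,f)$ be one of the pairs constructed above. For every $\lambda>0$, every $(b^0,d^0)$ and every $\tau>0$, there is $y\in C_c^\infty(\Omega)$ with $\|\nabla y\|<\tau$ and the following property. If $u^1$ is replaced by $u^1+y$ and all other steps are exact, then $\mathcal C(u^k)>0$.*

**Proof.** This error has the same effect as replacing $d^0$ by $d^0+\nabla y$. The perturbations used in the proof of Theorem 2.2 are of that form, with $y\in H_0^1(\Omega)$ arbitrarily small. By openness we may take $y\in C_c^\infty(\Omega)$. $\square$

## References

[Ba] J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, *J. Funct. Anal.* 28 (1978).

[BC] M. N. Bùi and P. L. Combettes, The Douglas–Rachford algorithm converges only weakly, *SIAM J. Control Optim.* 58 (2020); arXiv:1912.09564.

[BLW] M. N. Bùi, H. Luo and X. Wang, The Douglas–Rachford algorithm for normal cones converges only weakly, arXiv:2610.26147.

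[BT] H. H. Bauschke and T. T. Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829.

[COS] J.-F. Cai, S. Osher and Z. Shen, Split Bregman methods and frame based image restoration, *Multiscale Model. Simul.* 8 (2009).

[CS] M. Camar-Eddine and P. Seppecher, Closure of the set of diffusion functionals with respect to the Mosco-convergence, *Math. Models Methods Appl. Sci.* 12 (2002).

[G] O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.* 29 (1991).

[GO] T. Goldstein and S. Osher, The split Bregman method for L1-regularized problems, *SIAM J. Imaging Sci.* 2 (2009).

[H] H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.* 57 (2004).

[HY] B. He and X. Yuan, On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method, *SIAM J. Numer. Anal.* 50 (2012).

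[K] A. Komisarski, Compositions of conditional expectations, Amemiya–Andô conjecture and paradoxes of thermodynamics, *J. Funct. Anal.* 273 (2017).

[MN] A. Moradifam and A. Nachman, Convergence of the alternating split Bregman algorithm in infinite-dimensional Hilbert spaces, arXiv:1112.1960.

[MNT] A. Moradifam, A. Nachman and A. Timonov, A convergent algorithm for the hybrid problem of reconstructing conductivity from minimal interior data, *Inverse Problems* 28 (2012); arXiv:1112.1998.

[Se] S. Setzer, Operator splittings, Bregman methods and frame shrinkage in image processing, *Int. J. Comput. Vis.* 92 (2011).

[Sv] B. F. Svaiter, On weak convergence of the Douglas–Rachford method, *SIAM J. Control Optim.* 49 (2011).
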